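# Persistency of Excitation and the Optimal Width Dependence of Lipschitz Bounds for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nar and Sastry (2019) showed that if gradient descent with step size $\delta$ converges on a two-layer ReLU network whose hidden nodes are all excited by the data, then the learned function satisfies a Lipschitz bound. Their bound grows linearly in the number $A$ of nodes that can be active at once. We determine the optimal growth. For $N$ training points in $\mathbb R^n$ and excitation level $\lambda$, the Lipschitz constant is almost surely at most
$$\frac{C\sqrt n\,\min\{A,N\}^{\gamma}}{\delta\lambda},\qquad \gamma=0\ \text{ for } n\le3,\qquad \gamma=\frac{n-3}{n-1}\ \text{ for } n\ge 3,$$
where $C$ is an absolute constant. Width therefore does not affect the guarantee in dimensions one, two and three. In every higher dimension, gradient descent attains the exponent $\gamma$ from an open set of initializations. The upper bound holds for every step size, for arbitrary vector-valued targets, and without interpolation. We also improve the bound of Nar and Sastry by a power of $A$ under their own excitation condition, and we give a local bound that depends only on the training inputs and the step size.

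## 1 Introduction

A small Lipschitz constant certifies that a network cannot be misled by small changes in its input. Standard training does not constrain this constant, but the optimization algorithm restricts it indirectly. Gradient descent with a fixed step size cannot settle where the loss is too sharply curved, and large weights create large curvature if the data excite them. Nar and Sastry (2019, Theorem 1) turned this observation into a robustness guarantee. They bounded the slope of each hidden node and added the bounds over the nodes that are active together. The result deteriorates linearly with the width, which raises the question of whether wide networks really can be that much less robust.

### 1.1 Shared and Private Excitation

Two extreme cases show what is at stake. Suppose first that all hidden nodes are copies of one node. Their contributions to the curvature add up, so the step size limits their total slope, and width has no effect. Suppose next that the nodes are activated by disjoint groups of training points. Their contributions to the curvature then decouple, and each node can use the whole stability limit.

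The second case has a geometric price. Many half-spaces can cut disjoint pieces off a data set only if most of the pieces are thin. A node that is well excited by a thin piece must receive inputs of large total energy, and this forces its outgoing weight to be small. The balance between these effects depends on the dimension. The main work of this paper is to establish that balance for arbitrary data and arbitrary overlaps between nodes.

### 1.2 Contributions and Outline

Section 2 contains the main results. Theorem 1 replaces the linear dependence on the width by the power $\gamma$, and Theorem 2 shows that this power is optimal. Theorem 3 gives a sublinear bound in exactly the quantities used by Nar and Sastry.

Section 3 removes all assumptions on the trained nodes. It bounds the slope at a point by a function of the training inputs, and it identifies the points at which such a bound can exist.

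Section 4 discusses the scope of the results and compares them with later work on stable minima, which gives bounds linear in $N$ in terms of $\lambda$. Section 5 concludes. The proofs are in the appendices.

## 2 Global Lipschitz Bounds for the Squared-Error Loss

Let $x_1,\dots,x_N\in\mathbb R^n$ be training points with targets $y_1,\dots,y_N\in\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\tilde x=(x,1)$. Node $k\in[r]$ has incoming parameters $u_k=(v_k,b_k)\in\mathbb R^{n}\times\mathbb R$ and outgoing weight $w_k\in\mathbb R^m$. The network and its loss are
$$f_\theta(x)=\sum_{k=1}^r w_k\,(u_k\cdot\tilde x)_+,\qquad \ell(\theta)=\frac12\sum_{i=1}^N|f_\theta(x_i)-y_i|^2 .$$
The activation pattern of $\theta$ is the matrix $G(\theta)$ with entries $\mathbf 1\{u_k\cdot\tilde x_i>0\}$. For $G\in\{0,1\}^{N\times r}$, let $\ell_G$ be the polynomial obtained from $\ell$ by replacing $(u_k\cdot\tilde x_i)_+$ with $G_{ik}\,u_k\cdot\tilde x_i$. Gradient descent with step size $\delta>0$ is
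$$\theta_{t+1}=\theta_t-\delta\nabla\ell_{G(\theta_t)}(\theta_t).$$

A *random initialization* is one whose law is absolutely continuous. We say that the algorithm *converges* if $\theta_t$ has a limit and $G(\theta_t)$ is eventually constant. This is the notion used in the proof of Nar and Sastry. The second requirement follows from the first whenever no training point lies on a kink of the limit.

From now on, $w_k$ and $u_k$ denote the limiting parameters and $\hat f$ the limiting function. Put
$$\mathcal I_k=\{i:u_k\cdot\tilde x_i>0\},\qquad A=\max_{x\in\mathbb R^n}\#\{k:u_k\cdot\tilde x>0\}.$$
Call a node *live* if $w_k\ne0$ and $v_k\neq0$. The other nodes contribute no slope. The *excitation* of a live node is
$$\lambda_k=\frac{1}{|u_k|^2}\sum_{i\in\mathcal I_k}(u_k\cdot\tilde x_i)^2\ \ \ge\ \ \lambda_{\min}\Big(\sum_{i\in\mathcal I_k}\tilde x_i\tilde x_i^\top\Big).$$
Let $\lambda$ be the smallest excitation of a live node. If no node is live, $\hat f$ is constant and there is nothing to bound. The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may change from line to line.

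### 2.1 Optimal Dependence on the Width

Set
$$q=\max\Big\{1,\frac{n-1}2\Big\},\qquad \gamma=1-\frac1q .$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all data, targets, widths and step sizes. Almost surely, if gradient descent converges from a random initialization and $\lambda>0$, then*
$$\operatorname{Lip}(\hat f)\le\frac{\min\big\{A,\ C\sqrt n\,\min\{A,N\}^{\gamma}\big\}}{\delta\lambda}.\tag{1}$$
*More generally, for every nonempty set $K$ of live nodes with $\lambda_K:=\min_{k\in K}\lambda_k>0$, and every unit vector $z\in\mathbb R^m$,*
$$\sum_{k\in K}|z\cdot w_k|\,|u_k|\le\frac{\min\big\{|K|,\ C\sqrt n\,\min\{|K|,N\}^{\gamma}\big\}}{\delta\lambda_K}.\tag{2}$$

**Proof.** See Appendix B. ∎

Three features of Theorem 1 deserve mention.

1. For $n\le3$, it bounds the Lipschitz constant by an absolute constant times $1/(\delta\lambda)$. The width, the sample size and the radius of the data do not appear, even logarithmically.
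2. The points activating a node need not span the input space. One activating point already makes $\lambda_k$ positive.
3. The bound has no term for the training error or for the magnitude of the parameters. The excitation of a node depends only on the training inputs and on the half-space where the node is active.

The exponent cannot be lowered, even if every node is required to be excited in all directions.

**Theorem 2.** *Let $n\ge3$, $r\ge1$ and $\delta>0$. There are $N=(n+1)r$ points in $\mathbb R^n$, scalar targets, and a nonempty open set of initializations of a network of width $r$, from which gradient descent converges to a limit with $A=r$ and*
$$\operatorname{Lip}(\hat f)\ge\frac{c_n\,r^{\gamma}}{\delta\tilde\lambda}\ge\frac{c_n\,r^{\gamma}}{\delta\lambda},\qquad\text{where }\ \tilde\lambda=\min_{k}\lambda_{\min}\Big(\sum_{i\in\mathcal I_k}\tilde x_i\tilde x_i^\top\Big)>0 .$$

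**Proof.** See Appendix C. ∎

Thus a bound of the form $C_n/(\delta\lambda)$ holds **if and only if $n\le3$**. As in Nar and Sastry (2019), a Lipschitz bound immediately gives a margin.

**Corollary 1.** *In the setting of Theorem 1, let $m=1$, and suppose that the values of $\hat f$ on two classes of training points are separated by a gap $\Delta>0$. The classifier that thresholds $\hat f$ at the middle of the gap has margin at least*
$$\frac{\delta\lambda\Delta}{2C\sqrt n\,\min\{A,N\}^{\gamma}}$$
*in the input space.* ∎

### 2.2 A Sublinear Bound under the Original Excitation Condition

Nar and Sastry measure excitation without the bias coordinate. With
$$\underline\lambda=\min_{k\in[r]}\lambda_{\min}\Big(\sum_{i\in\mathcal I_k}x_ix_i^\top\Big),\qquad \overline\mu=\max_{k\in[r]}\Big|\sum_{i\in\mathcal I_k}x_i\Big|,\qquad\beta=\max_{k\in[r]}|b_k|,$$
their bound on the Lipschitz constant is
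$$\mathcal L=A\sqrt{\frac{2}{\delta\underline\lambda}}\;B,\qquad B=\frac{2\overline\mu\beta}{\underline\lambda}+\sqrt{\frac{|2/\delta-\beta^2|}{\underline\lambda}} .\tag{3}$$
Their hypothesis $\underline\lambda>0$ implies $\lambda>0$. If $\beta=0$, then $\lambda\ge\underline\lambda$, and (1) is at most $\mathcal L/2$. With nonzero biases, $\lambda$ and $\underline\lambda$ are not ordered. The next theorem shows that the linear factor in (3) can be improved in this case too.

**Theorem 3.** *Almost surely, if gradient descent converges from a random initialization and $\underline\lambda>0$, then*
$$\operatorname{Lip}(\hat f)\le C_n\,A^{-1/(n+1)}\,\mathcal L .$$

**Proof.** See Appendix D. ∎

## 3 Local Lipschitz Bounds from the Inputs Alone

Both $\lambda$ and $\underline\lambda$ depend on the trained network, so they can be evaluated only after training. For a guarantee that is available beforehand, define the excitation of a *point* $x\in\mathbb R^n$ by
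$$\Lambda(x)=\min_{|v|=1}\ \sum_{i=1}^N\big(v\cdot(x_i-x)\big)_+^2 .$$
By the separating hyperplane theorem, $\Lambda(x)>0$ exactly when $x$ is in the interior of the convex hull of the training points. Write $D\hat f(x)=\sum_{k:\,u_k\cdot\tilde x>0}w_kv_k^\top$, which is the Jacobian of $\hat f$ for almost every $x$.

**Theorem 4.** *Fix $\delta>0$.*

*(a) Almost surely, if gradient descent converges from a random initialization, then at every $x$ with $\Lambda(x)>0$,*
$$\|D\hat f(x)\|\le\frac{4\sqrt{n+|x|^2}}{\delta\,\Lambda(x)} .$$

*(b) In each dimension $n$, part (a) becomes false if $4$ is replaced by a constant smaller than $1$.*

*(c) For any training inputs, any $x$ with $\Lambda(x)=0$ and any $M$, there are scalar targets and a nonempty open set of initializations of a one-node network from which gradient descent converges with $\|D\hat f(x)\|>M$.*

**Proof.** See Appendix E. ∎

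Inside the convex hull, the data therefore excite every relevant node automatically, and the bound is free of the width in all dimensions. On the boundary of the hull and outside it, the inputs and the step size alone guarantee nothing.

## 4 Discussion

### 4.1 Scope of the Results

Apart from the first entry of the minima in (1) and (2), the upper bounds use convergence only through the curvature bound of Lemma 1. They consequently hold at every parameter vector that has no training point on a kink and satisfies $\lambda_{\max}(\nabla^2\ell)\le2/\delta$, whether or not it is stationary.

We make no claim about runs whose activation pattern changes infinitely often. The constant in Theorem 1 is not optimized: the proof gives $C\le2^{25}$, so the gain over the factor $A$ is asymptotic. We do not claim that the exponent in Theorem 3 is optimal.

### 4.2 Related Works

The results are connected to three lines of work.

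**1. Stable minima in function space.** Extracting weight bounds from the diagonal blocks of the Hessian is the idea of Nar and Sastry (2019). Mulayoff et al. (2021) and Nacson et al. (2023) bounded a weighted variation norm of stable interpolating networks with scalar output. Qiao et al. (2024) and Liang et al. (2025a) removed interpolation at the cost of a term involving the training error.

In our normalization, and omitting that term, the multivariate inequality bounds $\sum_k|w_k||v_k|g_k$ by $1/(N\delta)$, with weights satisfying
$$N^2|v_k|\,g_k\le\Big(\sum_{i\in\mathcal I_k}u_k\cdot\tilde x_i\Big)\Big|\sum_{i\in\mathcal I_k}\tilde x_i\Big| .$$
The right side can be of order $\lambda_k|u_k|$. In terms of $\lambda$, this inequality thus gives at best the order $N/(\delta\lambda)$, while adding up individual nodes gives $A/(\delta\lambda)$. We know of no earlier bound in terms of $\lambda$ that is sublinear in $\min\{A,N\}$ for arbitrary data.

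Ma and Ying (2021) related stability to input gradients at the training points, and Wu and Su (2023) related it to the path norm for isotropic data. Liang et al. (2025b) used half-space depth to control the nonlinear part of a stable network inside the data cloud. That is the closest precursor of Theorem 4, which bounds the whole Jacobian and has no training-error term.

**2. Approximation of convex bodies.** The exponent $(n-1)/2$ is that of polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1976) and of $\varepsilon$-kernels (Agarwal et al., 2005). Lemma 3 adapts the packing argument of these works so that every point has its own tolerance. The additional step is to choose the tolerances at random and to convert the selected points into a test vector for the Hessian. Networks supported on disjoint caps, as in Theorem 2, also appear in the statistical lower bounds of Liang et al. (2025a,b).

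**3. Avoidance of unstable equilibria.** Almost-sure avoidance is usually derived from a center-stable manifold argument, together with the property that preimages of null sets under the update map are null (Lee et al., 2019; Ahn et al., 2022). Crăciun and Ghoshdastidar (2025) proved this property for general networks and almost every step size. Lemma 1 follows the same scheme and verifies the property for every step size in the present model.

## 5 Conclusion

At a fixed excitation level and step size, the worst-case Lipschitz constant of a trained two-layer network stays bounded as the width grows if $n\le3$. For $n\ge4$, it grows as the power $(n-3)/(n-1)$ of the width. Inside the convex hull of the data, the slope is controlled by the inputs and the step size alone.

## Appendix A. Consequences of Convergence

**Lemma 1.** *For every $\delta>0$ and almost every initialization, if gradient descent converges to $\hat\theta$ with final pattern $G$, then $\nabla\ell_G(\hat\theta)=0$ and $\nabla^2\ell_G(\hat\theta)\preceq(2/\delta)I$.*

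**Proof.** Let $g=g_G=\mathrm{id}-\delta\nabla\ell_G$. The limit is a fixed point of $g$, which gives the first claim.

*Step 1: $\det Dg$ is not identically zero.* Suppose it is, and take $\theta_0$ at which the rank of $Dg$ is maximal. By the constant rank theorem, $g$ maps a neighborhood of $\theta_0$ onto a submanifold $\mathcal M$, and the fiber through $\theta_0$ in this neighborhood is a connected submanifold of positive dimension. Since $Dg$ is symmetric, the tangent space of this fiber at any of its points $\theta$ is
$$\ker Dg(\theta)=(\operatorname{range}Dg(\theta))^\perp=(T_{g(\theta_0)}\mathcal M)^\perp .$$
This does not depend on $\theta$, so the fiber is an open piece of an affine subspace. (This property of gradient maps is classical; see Hartman and Nirenberg, 1959.) Hence there is $d\neq0$ such that, for small $t$,
$$\nabla\ell_G(\theta_0+td)=\nabla\ell_G(\theta_0)+td/\delta.\tag{4}$$

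We can write $\ell_G(\theta)=\frac12|Q(\theta,\theta)-Y|^2$, where $Q$ is symmetric and bilinear and $Y$ collects the targets. Then
$$\nabla\ell_G(\theta)\cdot\zeta=2\,\langle Q(\theta,\theta)-Y,\ Q(\theta,\zeta)\rangle .$$
Pair (4) with $d$. The coefficient of $t^3$ gives $Q(d,d)=0$, and the coefficient of $t$ then gives $4|Q(\theta_0,d)|^2=|d|^2/\delta>0$. Now pair (4) with $\theta_0$. The coefficient of $t^2$ gives $4|Q(\theta_0,d)|^2=0$, a contradiction.

Since $\det Dg$ is a nonzero polynomial, $g$ is a local diffeomorphism outside a null set. Therefore preimages of null sets under $g$ are null.

*Step 2: unstable fixed points trap null sets.* Let $\hat\theta$ be a fixed point of $g$ at which $\nabla^2\ell_G$ has an eigenvalue above $2/\delta$. Let $E\ne\{0\}$ be spanned by the eigenvectors of $Dg(\hat\theta)$ whose eigenvalues have modulus above $1$. Choose $\eta>0$ so that these moduli are at least $1+4\eta$, and choose a closed ball around $\hat\theta$ on which $\|Dg-Dg(\hat\theta)\|\le\eta$.

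Consider two orbits of $g$ that stay in the ball, and split their difference as $d_t^++d_t^0\in E\oplus E^\perp$. If $|d_t^0|\le|d_t^+|$, then
$$|d_{t+1}^0|\le(1+2\eta)|d_t^+|\le|d_{t+1}^+| .$$
An initial difference in $E\setminus\{0\}$ would therefore grow without bound. So the closed set of points whose orbits stay in the ball meets each translate of $E$ at most once. It is null by Fubini's theorem.

*Step 3.* For each of the finitely many $G$, the interiors of countably many such balls cover all such fixed points. A run that converges to one of these points with final pattern $G$ eventually enters one of the corresponding null sets. Its initialization lies in the preimage of that set under a finite composition of maps $g_{G'}$. There are countably many such preimages, and each is null by Step 1. ∎

In the proofs of the upper bounds, we fix a limit satisfying Lemma 1 and a unit vector $z\in\mathbb R^m$, and we write
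$$o_k=z\cdot w_k,\qquad\phi_{ik}=(u_k\cdot\tilde x_i)_+ .$$
The final pattern has $G_{ik}=1$ if $u_k\cdot\tilde x_i>0$ and $G_{ik}=0$ if $u_k\cdot\tilde x_i<0$. In particular, $\phi_{ik}=G_{ik}\,u_k\cdot\tilde x_i$.

**Lemma 2.** *For every $\alpha\in\mathbb R^N$,*
$$\sum_k\Big(\sum_i\alpha_i\phi_{ik}\Big)^2\le\frac2\delta|\alpha|^2,\tag{5}$$
$$\sum_ko_k^2\,\Big|\sum_i\alpha_iG_{ik}\tilde x_i\Big|^2\le\frac2\delta|\alpha|^2 .\tag{6}$$
*If $\alpha$ has nonnegative entries, then also*
$$\sum_ko_k^2\,\Big(\sum_{i\in\mathcal I_k}\alpha_i|\tilde x_i|\Big)^2\le\frac{2(n+1)}\delta|\alpha|^2 .\tag{7}$$

**Proof.** When one layer is fixed, $\ell_G$ is a linear least-squares loss in the other layer. By Lemma 1, the linear maps
$$(w_k')_k\mapsto\Big(\sum_k\phi_{ik}w_k'\Big)_i,\qquad(u_k')_k\mapsto\Big(\sum_kG_{ik}\,w_k\,(u_k'\cdot\tilde x_i)\Big)_i$$
have squared norm at most $2/\delta$. Applying their adjoints to $(\alpha_iz)_i$ gives (5) and (6).

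For (7), apply (6) to the $n+1$ vectors $(\alpha_i\tilde x_{ij}/|\tilde x_i|)_i$, $j\in[n+1]$, and add the results. This gives
$$\sum_ko_k^2\|M_k\|_F^2\le\frac2\delta|\alpha|^2,\qquad M_k=\sum_i\alpha_iG_{ik}\frac{\tilde x_i\tilde x_i^\top}{|\tilde x_i|}.$$
Finally, $\|M_k\|_F^2\ge(\operatorname{tr}M_k)^2/(n+1)$ and $\operatorname{tr}M_k\ge\sum_{i\in\mathcal I_k}\alpha_i|\tilde x_i|$. ∎

Since $\hat f$ is continuous and piecewise affine, we also have
$$\operatorname{Lip}(\hat f)\le\sup_{x}\ \sup_{|z|=1}\ \sum_{k:\,u_k\cdot\tilde x>0}|z\cdot w_k|\,|v_k| .\tag{8}$$

## Appendix B. Proof of Theorem 1

The proof constructs one vector $\alpha$ of small norm that makes many terms of (5) and (7) large at once. It rests on the following selection lemma.

**Lemma 3.** *Let $p_1,\dots,p_N\in\mathbb R^{n+1}$ be nonzero. Let $\mathcal A$ be a finite set of unit vectors with $h(a):=\max_ia\cdot p_i\ge1$ for all $a\in\mathcal A$. There is $S\subseteq[N]$ such that*
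$$\max_{i\in S}a\cdot p_i\ge\frac14\quad\text{for all }a\in\mathcal A,\qquad\sum_{i\in S}|p_i|^{-q}\le C_0^{\,q},\qquad C_0=2^{15}.$$

**Proof.** Appending zero coordinates if $n<3$, we work in dimension $D=2q+2\ge4$. Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$.

Fix $H\in\{1,2,4,\dots\}$. To each $a\in\mathcal A$ with $H\le h(a)<2H$, associate a pair $(\bar a,p)$, where $\bar a=Ha/h(a)$ and $p$ is a point $p_i$ attaining $h(a)$. Then
$$\tfrac12<|\bar a|\le1,\qquad\bar a\cdot p=H,\qquad\bar a\cdot p_i\le H\ \text{ for all }i .$$
Scan these pairs in nondecreasing order of $|p|$. Keep $(\bar a,p)$ if $\bar a\cdot p'<H/4$ for every previously kept pair $(\bar a',p')$. Whether or not its pair is kept, each $a$ has a kept point $p'$ with $\bar a\cdot p'\ge H/4$, and hence $a\cdot p'\ge1/4$.

For a kept pair, define
$$\xi=\frac p{|p|},\qquad\varepsilon=\bar a\cdot\xi=\frac H{|p|}\le1,\qquad\Pi=\{t\bar a+s\xi:\ 1\le t\le\tfrac32,\ 1\le s\le2\}.$$
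We claim that these parallelograms are separated. Let primes refer to an earlier kept pair. Then $\varepsilon\le\varepsilon'$, $\bar a\cdot\xi'<\varepsilon'/4$ and $\bar a'\cdot\xi\le\varepsilon$. For $t,t'\in[1,\frac32]$ and $s,s'\in[1,2]$,
$$\begin{aligned}(t\bar a-t'\bar a')\cdot(s\xi-s'\xi')&\ge ts\varepsilon-\tfrac14ts'\varepsilon'-t's\varepsilon+t's'\varepsilon'\\&=(t-t')(s\varepsilon-s'\varepsilon')+\tfrac34ts'\varepsilon'\ \ge\ \tfrac14\varepsilon'.\end{aligned}$$
The last step uses $|t-t'|\le\frac12$ and $0\le s\varepsilon\le2s'\varepsilon'$. Since $|X+X'|^2\ge4X\cdot X'$ for any two vectors, the distance between $\Pi$ and $\Pi'$ is at least $\sqrt{\varepsilon'}$.

Give each $\Pi$ its open neighborhood of radius $\eta=\sqrt\varepsilon/2$. These neighborhoods are disjoint and lie in the ball of radius $4$. Each has volume at least $\omega_D\eta^{2q}/16$:

- If $\varepsilon>1/4$, it contains a ball of radius $\eta>1/4$, whose volume is $\omega_D\eta^{2q+2}$.
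- If $\varepsilon\le1/4$, the area of $\Pi$ is $\frac12\sqrt{|\bar a|^2-\varepsilon^2}>\frac15$. The volume is then at least $\omega_{D-2}\eta^{2q}/5$, and $\omega_{D-2}=D\omega_D/(2\pi)>\omega_D/2$.

Comparing volumes gives $\sum\varepsilon^q\le16\cdot4^D\cdot4^q=4^{3q+4}$. That is, the kept points satisfy $\sum|p|^{-q}\le4^{3q+4}H^{-q}$. Let $S$ index the points kept for any $H$. Since $q\ge1$, summing over $H$ gives
$$\sum_{i\in S}|p_i|^{-q}\le2^{6q+9}\le2^{15q}.\qquad∎$$

**Proof of Theorem 1.** By (8), inequality (1) follows from (2) applied to the live nodes active at a point. We prove the two bounds in (2).

*Step 1: the bound $|K|/(\delta\lambda_K)$.* Fix $k\in K$ and put $P=|u_k|^2$ and $R=|w_k|^2$. Move along the line
$$(w_k,u_k)\to\big((1+tP)w_k,\ (1+tR)u_k\big),$$
whose direction has squared norm $PR(P+R)$. The contribution $F_k=(\phi_{ik}w_k)_i$ of node $k$ to the outputs is multiplied by $(1+tP)(1+tR)$, and $|F_k|^2=PR\lambda_k$. By stationarity, $F_k$ is orthogonal to the residual. The second derivative of $\ell_G$ at $t=0$ is therefore $(P+R)^2PR\lambda_k$. Lemma 1 gives $(P+R)\lambda_k\le2/\delta$, so $|w_k||u_k|\le1/(\delta\lambda_k)$. Summing over $K$ proves the first bound.

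For the second bound, write $\lambda$ for $\lambda_K$ and set
$$\kappa=\min\{|K|,N\},\qquad\varepsilon_0=C_0\,\kappa^{-1/q},\qquad a_k=\frac{u_k}{|u_k|},\qquad\mathcal J_k=\{i:a_k\cdot\tilde x_i\ge\varepsilon_0|\tilde x_i|\}.$$
Split $K$ into
$$K_1=\Big\{k\in K:\sum_{i\in\mathcal J_k}(a_k\cdot\tilde x_i)^2<\frac\lambda2\Big\},\qquad K_2=K\setminus K_1 .$$

*Step 2: nodes excited near their kinks.* Restricted to $k\in K$, inequalities (5) and (6) bound the operator norms of two linear maps of $\alpha$. Their ranks are at most $\kappa$ and $(n+1)\kappa$, respectively. Passing to Frobenius norms gives
$$\lambda\sum_{k\in K}|u_k|^2\le\sum_{k\in K}\sum_i\phi_{ik}^2\le\frac{2\kappa}\delta,\qquad\sum_{k\in K}o_k^2\sum_{i\in\mathcal I_k}|\tilde x_i|^2\le\frac{2(n+1)\kappa}\delta .$$
If $k\in K_1$, the points in $\mathcal I_k\setminus\mathcal J_k$ contribute at least $\lambda/2$ to $\lambda_k$. Hence $\sum_{i\in\mathcal I_k}|\tilde x_i|^2\ge\lambda/(2\varepsilon_0^2)$. By the Cauchy–Schwarz inequality,
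$$\sum_{k\in K_1}|o_k||u_k|\le\frac{\sqrt{8(n+1)}\,\kappa\varepsilon_0}{\delta\lambda}=\frac{\sqrt{8(n+1)}\,C_0\kappa^\gamma}{\delta\lambda}.\tag{9}$$

*Step 3: a test vector for the other nodes.* Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and define
$$\tau_i=\max\big\{\sqrt{\lambda U_i},\ \varepsilon_0|\tilde x_i|\big\},\qquad p_i=\tilde x_i/\tau_i .$$
For $i\in\mathcal J_k$, we have $\mathbb P(a_k\cdot p_i\ge1)=\min\{1,(a_k\cdot\tilde x_i)^2/\lambda\}$. By independence, every $k\in K_2$ satisfies
$$\mathbb P\big(\max_ia_k\cdot p_i\ge1\big)\ge1-e^{-1/2}>\tfrac13.\tag{10}$$

Apply Lemma 3 to the points $p_i$ and to those $a_k$, $k\in K_2$, for which this event occurs. Let $S$ be the first set satisfying its conclusion in a fixed ordering of the subsets of $[N]$, so that $S$ is measurable. Since $|p_i|\le1/\varepsilon_0$ and $q\ge1$,
$$\sum_{i\in S}|p_i|^{-1}\le\varepsilon_0^{1-q}\sum_{i\in S}|p_i|^{-q}\le\varepsilon_0^{1-q}C_0^{\,q}=C_0\kappa^\gamma.\tag{11}$$
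The test vector is
$$\alpha_i=|\tilde x_i|^{-1/2}\ \mathbb E\big[\mathbf 1_{\{i\in S\}}\,\tau_i^{-1/2}\big].$$

*Step 4: the test vector has small norm.* For any $t>0$, distinguishing the cases $\tau_i\le t$ and $\tau_i>t$ gives
$$\mathbf 1_{\{i\in S\}}\tau_i^{-1/2}\le(\lambda U_i)^{-1/4}\,\mathbf 1_{\{\lambda U_i\le t^2\}}+t^{-3/2}\,\mathbf 1_{\{i\in S\}}\tau_i .$$
The first term on the right has expectation at most $4t^{3/2}/(3\lambda)$. Taking expectations and optimizing over $t$,
$$\Big(\mathbb E\big[\mathbf 1_{\{i\in S\}}\tau_i^{-1/2}\big]\Big)^2\le\frac{16}{3\lambda}\,\mathbb E\big[\mathbf 1_{\{i\in S\}}\tau_i\big].$$
Divide by $|\tilde x_i|$, sum over $i$, and use $\tau_i/|\tilde x_i|=|p_i|^{-1}$ together with (11):
$$|\alpha|^2\le\frac{16\,C_0\kappa^\gamma}{3\lambda}.\tag{12}$$

*Step 5: the test vector detects every node of $K_2$.* By (10) and the choice of $S$, each $k\in K_2$ satisfies
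$$\sum_{i\in\mathcal I_k}\alpha_i\sqrt{|\tilde x_i|\,(a_k\cdot\tilde x_i)}=\mathbb E\sum_{i\in S}\sqrt{(a_k\cdot p_i)_+}\ \ge\ \frac13\cdot\frac12 .$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_i\alpha_i\phi_{ik}\Big)\Big(\sum_{i\in\mathcal I_k}\alpha_i|\tilde x_i|\Big)\ge\frac{|u_k|}{36}.$$
Multiply by $|o_k|$ and sum over $K_2$. Applying Cauchy–Schwarz in $k$, followed by (5), (7) and (12), we obtain
$$\sum_{k\in K_2}|o_k||u_k|\le36\cdot\frac{2\sqrt{n+1}}\delta\,|\alpha|^2\le\frac{384\sqrt{n+1}\,C_0\kappa^\gamma}{\delta\lambda}.$$
Adding (9) proves the second bound in (2), with $C=2^{25}$. ∎

## Appendix C. Proof of Theorem 2

We first show that networks whose nodes have disjoint activating sets can be reached by the algorithm.

**Lemma 4.** *Let $\psi_1,\dots,\psi_r$ be affine functions on $\mathbb R^n$. Assume that at each training point none of them vanishes and at most one is positive. Put*
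$$h_k^2=\sum_i\psi_k(x_i)_+^2,\qquad T_k=\sum_{i:\,\psi_k(x_i)>0}|\tilde x_i|^2 .$$
*Let $\rho_k>0$ satisfy $\delta\rho_kh_k\sqrt{T_k}<1$, let $f^*=\sum_k\rho_k(\psi_k)_+$, and take the targets $y_i=f^*(x_i)$. Then $f^*$ has a parametrization $\theta^*$ with the following property. For every neighborhood $\mathcal O$ of $\theta^*$, all runs that start close enough to $\theta^*$ converge to a point of $\mathcal O$.*

**Proof.** Let $u_k$ be $s_k$ times the coefficient vector of $\psi_k$, and let $w_k=\rho_k/s_k$. Here $s_k=(\rho_k\sqrt{T_k}/h_k)^{1/2}$ if $h_k>0$, and $s_k=1$ otherwise. The pattern $G$ is constant near the resulting point $\theta^*$.

Let $F(\theta)\in\mathbb R^N$ be the vector of outputs, and let $J=DF(\theta^*)$. The activating sets are disjoint, so $JJ^\top$ is block diagonal. The block of node $k$ has trace
$$s_k^2h_k^2+w_k^2T_k=2\rho_kh_k\sqrt{T_k}<2/\delta .$$
Hence $I-\delta JJ^\top$ has norm less than $1$ on the range of $J$.

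Because all $w_k$ are nonzero, this range contains every vector of the form $(\sum_kG_{ik}\,u_k'\cdot\tilde x_i)_i$. It therefore contains $F(\theta)$ for all $\theta$ near $\theta^*$. While the iterates remain near $\theta^*$, the residual $R_t=F(\theta_t)-F(\theta^*)$ thus lies in this range. Taylor expansion gives
$$R_{t+1}=(I-\delta JJ^\top)R_t+O\big(|\theta_t-\theta^*|\,|R_t|\big),\qquad|\theta_{t+1}-\theta_t|=O(|R_t|).$$
Inside a sufficiently small closed ball around $\theta^*$ contained in $\mathcal O$, the residual decays geometrically, and the total distance traveled is $O(|R_0|)$. A run that starts close enough to $\theta^*$ consequently never leaves this ball, and it converges. ∎

**Proof of Theorem 2.** Let $L=\lceil r^{1/(n-1)}\rceil$ and $\varepsilon=L^{-2}$. Choose distinct points $\zeta_1,\dots,\zeta_r$ in the grid $\{0,\frac1L,\dots,\frac{L-1}L\}^{n-1}$. Write inputs as $(\zeta,t)\in\mathbb R^{n-1}\times\mathbb R$, and define the affine functions
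$$\psi_k(\zeta,t)=2\zeta_k\cdot\zeta-|\zeta_k|^2-t=|\zeta|^2-t-|\zeta-\zeta_k|^2 .$$
The $k$-th group of training points consists of the $n+1$ points
$$\big(\zeta_k,|\zeta_k|^2-\tfrac\varepsilon8\big),\qquad\big(\zeta_k,|\zeta_k|^2-\tfrac\varepsilon4\big),\qquad\big(\zeta,|\zeta|^2-\tfrac\varepsilon4\big)\ \text{ for }\zeta=\zeta_k+\tfrac{e_j}{4L},\ j\in[n-1].$$
On this group, $\psi_k$ takes the values $\varepsilon/8$, $\varepsilon/4$ and $3\varepsilon/16$, while $\psi_l\le\varepsilon/4-9\varepsilon/16<0$ for $l\ne k$. All training points have norm at most $C_n$. Thus $h_k\le C_n\varepsilon$ and $T_k\le C_n$, and Lemma 4 applies with $\rho_k=c_n/(\delta\varepsilon)$.

At the input $(0,-n)$, all the $\psi_k$ are positive, and $\partial f^*/\partial t=-\sum_k\rho_k$. Taking $\mathcal O$ small, we obtain an open set of initializations whose limits have the same activating sets as $\theta^*$ and satisfy
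$$A=r,\qquad\operatorname{Lip}(\hat f)\ge\frac{c_nr}{\delta\varepsilon}.\tag{13}$$

It remains to bound $\tilde\lambda$ from below. Suppose that an affine function $g\cdot\zeta+g't+g''$ has modulus at most $1$ on group $k$. The first two points give $|g'|\le16/\varepsilon$. Comparing the second point with each of the remaining ones gives $|g_j|\le8L+3|g'|\le56/\varepsilon$. It follows that $|g''|\le C_n/\varepsilon$. The coefficient vector therefore has norm at most $C_n/\varepsilon$, which proves $\tilde\lambda\ge c_n\varepsilon^2$.

Combining this with (13) and $\varepsilon\ge r^{-2/(n-1)}/4$ gives
$$\operatorname{Lip}(\hat f)\ge\frac{c_n\,r\varepsilon}{\delta\tilde\lambda}\ge\frac{c_n\,r^{\gamma}}{\delta\tilde\lambda}.$$
The remaining inequality of the theorem follows from $\tilde\lambda\le\lambda$. ∎

## Appendix D. Proof of Theorem 3

*Step 1: $|v_k|\le3B$ for all $k$.* By (5),
$$\frac2\delta\ge\sum_i\phi_{ik}^2\ge\underline\lambda|v_k|^2-2\overline\mu|b_k||v_k|+|\mathcal I_k|\,b_k^2.\tag{14}$$
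Hence $|v_k|\le2\overline\mu\beta/\underline\lambda+\sqrt{2/(\delta\underline\lambda)}$, and it suffices to show that $\sqrt{2/(\delta\underline\lambda)}\le2B$. If $\beta^2\le3/(2\delta)$, this follows from the second term of $B$.

Suppose that $\beta^2>3/(2\delta)$. We claim that $\overline\mu^2\ge\underline\lambda/2$. Otherwise every $\mathcal I_k$ has at least two elements, because $\mathcal I_k$ is nonempty and $\mathcal I_k=\{i\}$ would give $\underline\lambda\le|x_i|^2\le\overline\mu^2$. Take $k$ with $|b_k|=\beta$ and minimize the right side of (14) over $|v_k|$. This gives
$$\frac2\delta\ge\beta^2\Big(2-\frac{\overline\mu^2}{\underline\lambda}\Big)>\frac9{4\delta},$$
a contradiction. By the claim, the first term of $B$ is at least $\sqrt{3/(\delta\underline\lambda)}$, which completes the step.

By (3) and (8), it remains to prove that every set $K$ of at most $A$ nodes satisfies
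$$\sum_{k\in K}|o_k|\le\frac{C_nA^{n/(n+1)}}{\sqrt{\delta\underline\lambda}}.\tag{15}$$
Let $\sigma=A^{-1/(n+1)}\le1$. Call node $k$ *heavy* if $\sum_{i\in\mathcal I_k}|x_i|^2>\underline\lambda/\sigma^2$, and *light* otherwise.

*Step 2: heavy nodes.* Taking $\alpha_i=|\tilde x_i|\mathbf 1_{\{i\in\mathcal I_k\}}$ in (7) gives $o_k^2\sum_{i\in\mathcal I_k}|\tilde x_i|^2\le2(n+1)/\delta$. The heavy nodes of $K$ thus contribute at most $C_nA\sigma/\sqrt{\delta\underline\lambda}$ to (15), as required.

*Step 3: a small random set that meets each light node.* Sample the training points in $n$ independent rounds. In each round, include $x_i$ independently with probability $\min\{1,|x_i|^2/\underline\lambda\}$. Independently of this, draw $L=\lceil\sigma^{1-n}\rceil$ independent uniform directions, and consider the lines through the origin that they span.

Each line that meets the convex hull of all sampled points does so in a segment, possibly a single point. By Carathéodory's theorem, each endpoint of the segment is a convex combination of at most $n+1$ sampled points. Choose such points by a fixed rule, and let $S$ collect their indices. Then $|S|\le2(n+1)L$. We claim that
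$$\mathbb P(S\cap\mathcal I_k\ne\emptyset)\ge c_n\qquad\text{for every light }k.\tag{16}$$

Fix a light node $k$. We try to pick one point of $\mathcal I_k$ from each round. Before a round, choose a unit vector $\nu$ orthogonal to the points picked so far. We have $\sum_{i\in\mathcal I_k}(\nu\cdot x_i)^2\ge\underline\lambda$, and the points with $|\nu\cdot x_i|\le\sigma|x_i|/2$ contribute at most $\underline\lambda/4$ to this sum. The other points of $\mathcal I_k$ therefore satisfy $\sum|x_i|^2\ge3\underline\lambda/4$. The round includes one of them with conditional probability at least $1-e^{-3/4}>1/2$.

With probability at least $2^{-n}$, we obtain in this way $n$ sampled points of $\mathcal I_k$ whose normalizations have determinant of modulus at least $(\sigma/2)^{n-1}$. The cone they generate meets the unit ball in volume at least $(\sigma/2)^{n-1}/n!$. So one of the $L$ directions lies in this cone with conditional probability at least $c_n$.

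The corresponding line meets the convex hull of the $n$ points, where the affine function $x\mapsto u_k\cdot\tilde x$ is positive. This function is then positive at an endpoint of the segment on that line, and hence at a point indexed by $S$. This proves (16).

*Step 4: light nodes.* Put $\alpha_i=\mathbb P(i\in S)/|x_i|$, with $\alpha_i=0$ if $x_i=0$. Since $\mathbb P(i\in S)\le n|x_i|^2/\underline\lambda$,
$$|\alpha|^2\le\frac n{\underline\lambda}\,\mathbb E|S|\le\frac{C_n\sigma^{1-n}}{\underline\lambda}.$$
By (16), every light node has $\sum_{i\in\mathcal I_k}\alpha_i|\tilde x_i|\ge c_n$. Inequality (7) now gives $\sum_{k\text{ light}}o_k^2\le C_n\sigma^{1-n}/(\delta\underline\lambda)$. By Cauchy–Schwarz, the light nodes of $K$ contribute to (15) at most
$$\frac{C_n\sqrt{A\sigma^{1-n}}}{\sqrt{\delta\underline\lambda}}=\frac{C_nA^{n/(n+1)}}{\sqrt{\delta\underline\lambda}}.\qquad∎$$

## Appendix E. Proof of Theorem 4

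**(a)** Fix $x$ with $\Lambda=\Lambda(x)>0$, and let $K$ be the set of live nodes active at $x$. The compact convex set
$$\Big\{\sum_i\alpha_i(x_i-x):\ \alpha\ge0,\ |\alpha|\le1\Big\}$$
has support function $v\mapsto\big(\sum_i(v\cdot(x_i-x))_+^2\big)^{1/2}$, which is at least $\sqrt\Lambda\,|v|$. It therefore contains the ball of radius $\sqrt\Lambda$ about the origin. So for each $s\in\mathbb R^n$ there is $\alpha(s)\ge0$ with
$$\sum_i\alpha_i(s)(x_i-x)=s,\qquad|\alpha(s)|^2\le|s|^2/\Lambda .$$

For $k\in K$, we have $u_k\cdot\tilde x_i>v_k\cdot(x_i-x)$ for all $i$. It follows that $\sum_i\alpha_i(s)\phi_{ik}\ge(v_k\cdot s)_+$. Applying (5) to $\alpha(s)$ and $\alpha(-s)$ gives
$$\sum_{k\in K}(v_k\cdot s)^2\le\frac4{\delta\Lambda}\qquad\text{whenever }|s|=1.\tag{17}$$

For $k\in K$, the equality $G_{ik}=0$ implies $v_k\cdot(x_i-x)<0$. Therefore
$$(v_k,-v_k\cdot x)\cdot\sum_i\alpha_i(s)G_{ik}\tilde x_i=\sum_i\alpha_i(s)G_{ik}\,v_k\cdot(x_i-x)\ \ge\ v_k\cdot s ,$$
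and (6) yields
$$\sum_{k\in K}o_k^2\,\frac{(v_k\cdot s)_+^2}{|v_k|^2+(v_k\cdot x)^2}\le\frac{2|s|^2}{\delta\Lambda}.$$
Sum this over the $2n+2$ vectors $s=\pm e_1,\dots,\pm e_n,\pm x$. For each $k$ the fractions add up to $1$, so
$$\sum_{k\in K}o_k^2\le\frac{4(n+|x|^2)}{\delta\Lambda}.\tag{18}$$
Since $z^\top D\hat f(x)\,s=\sum_{k\in K}o_k\,(v_k\cdot s)$, the claim follows from (17), (18) and Cauchy–Schwarz.

**(b)** Take $x=0$ and the $2n$ training points $\pm Re_j-(1,\dots,1)$, $j\in[n]$, and let $R\to\infty$. Then $\Lambda(0)=(1+o(1))R^2$. The function $\psi_j(x')=x_j'+\frac12$ is positive at $0$ and at the training point $Re_j-(1,\dots,1)$. It is negative at all other training points.

In Lemma 4 we have $h_j\sqrt{T_j}=(1+o(1))R^2$, so we may take $\rho_j=(1-o(1))/(\delta R^2)$. This gives open sets of initializations whose limits satisfy
$$\|D\hat f(0)\|\ge(1-o(1))\frac{\sqrt n}{\delta\Lambda(0)}.$$

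**(c)** Choose a unit vector $v$ with $v\cdot(x_i-x)\le0$ for all $i$, and let $\psi_1(x')=v\cdot(x'-x)+\eta$. For small $\eta>0$, this function is positive at $x$ and vanishes at no training point. Moreover, $h_1\le\eta\sqrt N$ and $T_1\le\sum_i|\tilde x_i|^2$. If $\eta$ is small enough, Lemma 4 therefore applies with some $\rho_1>M$. The function $f^*$ has slope $\rho_1$ at $x$, so every limit sufficiently close to $\theta^*$ has $\|D\hat f(x)\|>M$. ∎
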